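\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,enumerate}
\numberwithin{equation}{section}

\newtheorem{assumptions}{Assumptions}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rema}{Remark}[section]
\newtheorem{exam}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ff}{\mathbf f}
\newcommand{\LL}{\mathbf L}
\newcommand{\bg}{\mathbf g}
\newcommand{\nn}{\mathbf n}
\newcommand{\Av}{\mathcal A}

\title[State constraints that are rough in time]{Infinite horizon control problems with state constraints that are rough in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
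We study discounted infinite horizon control problems whose state constraints need not be continuous in time. The dynamics and the Lagrangian are Lipschitz in the state and bounded near the boundary. Consider finitely many constraints, uniformly $C^1$ in the state, that satisfy a uniform inward pointing condition. Suppose that, up to a small additive error $\sigma$, the admissible set shrinks at a speed below the inward pointing margin. We prove that, outside a boundary layer of width $O(\sigma)$, the problem is feasible and has no relaxation gap whenever the discount exceeds the growth rate of the data. If moreover the data have bounded variation in time and the discount is large, the value function is Lipschitz there, with a constant independent of $\sigma$. The case $\sigma=0$ contains a theorem of Basco, once a missing speed restriction is added to it. These results follow from a theorem for constraint functions that are semiconvex in the state. Examples show that the speed restriction, the smallness of $\sigma$, and semiconvexity cannot be dropped.
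\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In many models from economics and engineering the admissible states form a set $\Omega(t)$ that changes with time. The change is often irregular: a bound is revised at discrete dates, or the position of an obstacle is sampled or noisy. However small these irregularities are, they can move the boundary faster than any trajectory. It is then natural to ask whether the value function $V$ remains Lipschitz continuous, and whether it still equals the value function $V^\star$ of the relaxed problem.

For fixed constraints, such properties are derived from inward pointing conditions, which go back to Soner \cite{Son}, through estimates on neighboring feasible trajectories. At corners, linear estimates can fail if the dynamics are irregular in time \cite{BBV,BFV}. They hold for dynamics that are absolutely continuous from the left \cite{BFV} or of bounded variation \cite{BV}, and for measurable dynamics under a stronger inward pointing condition \cite{FM}. Basco and Frankowska \cite{BF} carried this theory over to the infinite horizon. For moving constraints, viability results for continuous tubes of locally bounded variation are given in \cite{Bas22}.

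The closest work to ours is \cite{Bas}. There $\Omega(t)$ is described by finitely many inequalities, of class $C^{1,\theta}$ in the state, the tube $\Omega(\cdot)$ is Lipschitz, and the data are absolutely continuous from the left. Theorem 5.1 of \cite{Bas} asserts that, under an inward pointing condition and for large discounts $\lambda$, the function $V^\star(t,\cdot)$ is Lipschitz with constant $be^{-(\lambda-K)t}$, vanishes at infinity along feasible trajectories, and equals $V(t,\cdot)$. That statement needs a correction: it does not compare the speed of the tube with the inward pointing margin, and without such a comparison it is false (Examples \ref{ex1} and \ref{ex2}).

In this paper we remove the continuity of the tube. We only require
\begin{equation}\label{tube}
\Omega(t)\subset\Omega(s)+\big(\sigma+\ell(s-t)\big)\B\qquad\forall\,0\le t\le s,
\end{equation}
where $\ell$ is below the inward pointing margin and $\sigma\ge0$ is below a threshold determined by the data. The tube may thus expand arbitrarily, and it may shrink by small jumps or nowhere differentiable oscillations. For finitely many uniformly $C^1$ constraints satisfying Assumptions \ref{A3}, Theorem \ref{thm:finite} gives the following on a set $\mathcal C(t)$ that contains $\Omega(t)$ minus a boundary layer of width $O(\sigma)$.
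\begin{itemize}
\item $V$ is finite and equals $V^\star$ for every discount above the growth rate of the data. The data need only be measurable in time.
\item If the data have bounded variation from the left and $\lambda$ is large, then $V(t,\cdot)$ is $be^{-\lambda t}$-Lipschitz, with $b$ independent of $\sigma$.
\end{itemize}
Such a layer must be excluded, because just before a jump its points may admit no feasible trajectory. Trajectories starting in $\mathcal C(t)$ are nevertheless allowed to enter the layer and touch the rough boundary. For $\sigma=0$ we have $\mathcal C(t)=\Omega(t)$, and we recover the corrected theorem of \cite{Bas}. We deduce these results from Theorem \ref{thm:main}, which covers semiconvex constraint functions, and hence infinitely many inequalities. For Lipschitz epigraphs, semiconvexity is also necessary: without it, one arbitrarily small jump can make $V$ discontinuous (Proposition \ref{prop:nec}).

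The construction in \cite{BFV,BF,Bas} moves inward for a short time and then follows the reference trajectory with a delay. It compares the constraint at different times, so a jump of size $\sigma$ produces an error $\sigma$ however small the violation to be repaired. We use no delay. We mix three velocities: that of the reference trajectory, its running average, and that of an inward arc. Repairing a violation by a convex combination with a strictly feasible element is a classical idea \cite{Rob}, and convexity was exploited for fixed constraints in \cite{BBV2,BrF}. The running average is what allows us to let the weight decay like the inverse of the elapsed time. The passage from trajectory estimates to $V$, by adding the cost as a state and integrating by parts, follows \cite{BF,Bas}.

Section \ref{s2} formulates the problem. Section \ref{s3} introduces our controllability condition and verifies it under \eqref{tube}. The distance estimates are proved in Section \ref{s4} and applied to the value function in Section \ref{s5}. Section \ref{s6} contains the counterexamples.

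\section{Formulation of the Problem and Background}\label{s2}

Given $\lambda>0$, we consider the problem
\begin{equation}\tag{$\mathcal P$}
\text{minimize}\quad\int_t^{\infty}e^{-\lambda s}\LL(s,x(s),u(s))\,ds
\end{equation}
over measurable controls $u(s)\in U(s)$, subject to
\[
x'=\ff(s,x,u)\ \text{ a.e.},\qquad x(t)=x_0,\qquad h(s,x(s))\le0\quad\forall\,s\ge t.
\]
Its value is $V(t,x_0)$, with $\inf\emptyset=+\infty$. We put $\Omega(t)=\{x:h(t,x)\le0\}$, $\mathcal Q_\Omega=\{(t,x):t\ge0,\ x\in\Omega(t)\}$, and $\bg=(\ff,\LL)$.

\subsection{Preliminaries and Notation}
We write $B(x,R)$ for a closed ball, $\B=B(0,1)$, and $d_C$ for the distance to a set $C$, with $d_\emptyset=+\infty$. For a locally integrable $k:\R^+\to\R^+$ let $\theta_k(\tau)=\sup_{t\ge0}\int_t^{t+\tau}k$. A \emph{modulus} is a nondecreasing function $\omega:\R^+\to\R^+$ with $\omega(0+)=0$. A function $\varphi$ is \emph{semiconvex with modulus $\omega$} (cf.\ \cite{CS}) if
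\[
\varphi((1-a)x+ay)\le(1-a)\varphi(x)+a\varphi(y)+a|x-y|\,\omega(|x-y|)
\]
for all $x,y$ and $a\in[0,1]$. This holds when $\nabla\varphi$ has modulus of continuity $\omega$, and it is preserved by suprema.

\begin{assumptions}\label{A1}
For every $t\ge0$, the function $h(t,\cdot):\R^n\to\R$ is $1$-Lipschitz and semiconvex, with a modulus $\omega$ independent of $t$.
\end{assumptions}

No regularity of $h$ in $t$ is assumed.

\begin{assumptions}\label{A2}
\
\begin{enumerate}
\item $U$ is measurable with nonempty closed values in a Euclidean space, $\bg(\cdot,x,\cdot)$ is Lebesgue--Borel measurable, and the sets $\bg(t,x,U(t))$ are closed.
\item $\bg(t,\cdot,u)$ is $k(t)$-Lipschitz for $u\in U(t)$, and $\theta_k(0+)=0$.
\item $|\bg(t,x,u)|\le c(t)(1+|x|)$ for $u\in U(t)$, where $\int_0^tc\le\lambda_0t+C_0$ for all $t\geq 0$.
\item There are $\alpha\in\,]0,1]$ and $M\ge1$ such that $|\bg(t,x,u)|\le M$ for all $u\in U(t)$ and all $(t,x)$ in
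\[
\Sigma=\{(t,x):|h(s,x)|\le2\alpha\text{ for some }s\ge0\text{ with }|s-t|\le\alpha\}.
\]
\end{enumerate}
\end{assumptions}

Let $G(t,x)=\operatorname{co}\bg(t,x,U(t))\subset\R^{n+1}$ and $F(t,x)=\pi G(t,x)$, where $\pi$ is the projection onto $\R^n$. The next condition is used only where stated.
\begin{itemize}
\item[(BV)] There is a Borel measure $\nu$ on $\R^+$ with $\bar\nu:=\sup_t\nu(]t,t+1])<\infty$ such that $G(t,x)\subset G(s,x)+\nu(]t,s])\B$ whenever $t<s$ and $[t,s]\times\{x\}\subset\Sigma$.
\end{itemize}

A \emph{relaxed control} is a finite convex combination $w(s)=\sum_j\alpha_j(s)\delta_{u_j(s)}$ of controls, with measurable weights. We set $\bg(s,x,w)=\sum_j\alpha_j\bg(s,x,u_j)$. By the measurable selection theorems \cite{AF,Vin}, every measurable selection of $G(\cdot,x)$ has the form $\bg(\cdot,x,w(\cdot))$. Allowing relaxed controls in $(\mathcal P)$ defines $V^\star\le V$. The relaxed value function of \cite{Bas} uses $n+1$ controls, so it lies between $V^\star$ and $V$.

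A trajectory together with its control is a \emph{process}. It is \emph{ordinary} or \emph{relaxed} according to the control, and \emph{feasible} if $x(s)\in\Omega(s)$ on its whole domain. To a process starting at time $t$ we attach
\[
X=(x,z),\qquad z(s)=\int_t^s\LL(\xi,x(\xi),w(\xi))\,d\xi.
\]

\section{Controllability}\label{s3}

Fix $r\in\,]0,1]$ and $\delta\in\,]0,\alpha/(4M)]$, and put $H_t(x)=\sup_{s\in[t,t+\delta]}h(s,x)$.

\begin{definition}
The point $(t,x)$ is \emph{free} if $H_t(x)\le-\alpha$. An \emph{escape arc with slack} $\sigma\in\R$ at $(t,x)$ is a $2M$-Lipschitz function $y:[t,t+\delta]\to\R^n$ with $y(t)=x$ such that
\begin{equation}\label{escape}
y'(s)\in F(s,x)+r\B\ \text{ a.e.},\qquad h(s,y(s))\le\sigma-2r(s-t)\quad\forall\,s.
\end{equation}
We denote by $\mathcal S_\sigma$ the set of points that are free or have an escape arc with slack $\sigma$. For $D\ge0$, we denote by $\mathcal R_D\subset\mathcal S_0$ the set of points that are free or have an escape arc with slack $0$ whose derivative has total variation at most $D$.
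\end{definition}

Our controllability condition is an integrated inward pointing condition that tolerates an error $\sigma>0$.
\begin{itemize}
\item[(S$_\sigma$)] If some ordinary process starting at $(t,x)$ is feasible on $[t,t+\sigma]$, then $(t,x)\in\mathcal S_\sigma$.
\end{itemize}
It holds in particular if $\mathcal Q_\Omega\subset\mathcal S_\sigma$.

\begin{lemm}\label{lem:loc}
Consider Assumptions \ref{A1} and \ref{A2}, and any relaxed process starting at $(t,x_0)$.
\begin{enumerate}[(a)]
\item If $(t,x_0)$ is free, then $h(s,x(s))\le-3\alpha/4$ on $[t,t+\delta]$.
\item If $|H_t(x_0)|\le\alpha$, then $[t,t+\delta]\times\{x_0\}\subset\Sigma$ and $|X'|\le M$ a.e.\ on $[t,t+\delta]$. This applies to the points of $\mathcal S_{\alpha/2}$ that are not free.
\end{enumerate}
\end{lemm}

\begin{proof}
In both cases $H_t$ is finite and $1$-Lipschitz, and $[t,t+\delta]\times\{|H_t|<2\alpha\}\subset\Sigma$. So $|X'|\le M$ while $|H_t(x(s))|<2\alpha$. Since $M\delta\le\alpha/4$, both assertions follow. Finally, an escape arc with slack $\alpha/2$ gives $H_t(x_0)\le\alpha/2+2M\delta\le\alpha$.
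\end{proof}

We now verify (S$_\sigma$) for finitely many inequalities. Let
\[
\Omega(t)=\bigcap_{i=1}^m\Omega_i(t),\qquad\Omega_i(t)=\{x:h_i(t,x)\le0\},
\]
let $I(t,p)=\{i:p\in\partial\Omega_i(t)\}$, and put
\[
N(t,x,\eta)=\Big\{\frac{\nabla h_i(t,p)}{|\nabla h_i(t,p)|}:\ p\in\partial\Omega(t)\cap B(x,\eta),\ i\in I(t,p)\Big\}.
\]

\begin{assumptions}\label{A3}
Assumptions \ref{A2} hold with $d_{\partial\Omega(s)}(x)$ in place of $|h(s,x)|$ in the definition of $\Sigma$. There are $r_0,\eta_0>0$ and a modulus $\omega_0$ such that, for all $t\ge0$:
\begin{enumerate}
\item $h_i(t,\cdot)\in C^1$, $|\nabla h_i|\le1$, and $\nabla h_i(t,\cdot)$ has modulus of continuity $\omega_0$.
\item $|\nabla h_i(t,p)|\ge\eta_0$ for $p\in\partial\Omega(t)$ and $i\in I(t,p)$.
\item For every $x\in\partial\Omega(t)+\eta_0\B$ there is $v\in F(t,x)\cap M\B$ with $\langle\nn,v\rangle\le-r_0$ for all $\nn\in N(t,x,\eta_0)$.
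\end{enumerate}
\end{assumptions}

In this setting (BV) is also understood with the modified set $\Sigma$. We shall often use the following fact.
\begin{itemize}
\item[(K)] If $q\in\Omega(t)$, $[q,q+Re]\subset B(x,\eta)$, and $\langle\nn,e\rangle<0$ on $N(t,x,\eta)$, then $[q,q+Re]\subset\Omega(t)$.
\end{itemize}
Indeed, at a boundary point $p$ of $\Omega(t)$ on the segment, the $h_i$ with $i\in I(t,p)$ decrease along $e$, while $p$ is interior to the other $\Omega_i(t)$. So the segment has no first exit point.

The next lemma shows that an inward vector remains inward after a small shrinking of the constraint.

\begin{lemm}\label{lem:transfer}
Consider items (1) and (2) of Assumptions \ref{A3}. For $0<r_1<r'$ and $\eta'>0$ there is $\eta>0$ with the following property. If $d_{\Omega(t)}(x)\le\eta$, $\Omega(t)\subset\Omega(s)+\eta\B$, $|v|\le M$, and $\langle\nn,v\rangle\le-r'$ on $N(t,x,\eta')$, then $\langle\nn,v\rangle\le-r_1$ on $N(s,x,\eta)$.
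\end{lemm}

\begin{proof}
Fix $r''\in\,]r_1,r'[$, put $M'=M+r'$, and let $R\le\eta'/(2M')$ and $\eta\le\eta'/2$. Take $\nn\in N(s,x,\eta)$, associated with $p$ and $i$, and $q\in\Omega(t)\cap B(x,\eta)$. Let $e=v+r''\nn$. By (K), $q+Re\in\Omega(t)$. Hence $h_i(s,q+Re)\le\eta$ and $h_i(s,p+Re)\le3\eta$. Since $h_i(s,p)=0$, Taylor's formula gives
\[
\langle\nn,v\rangle+r''=\langle\nn,e\rangle\le\eta_0^{-1}\big(3\eta/R+M'\omega_0(RM')\big).
\]
Choose first $R$ and then $\eta$ so that the right side is at most $r''-r_1$.
\end{proof}

The function $\max_ih_i$ may vanish inside $\Omega(t)$, so we replace it by a normalized one.

\begin{lemm}\label{lem:gauge}
Under Assumptions \ref{A3} there is $h$ satisfying Assumptions \ref{A1} such that
\[
\Omega(t)=\{h(t,\cdot)\le0\},\qquad|h(t,x)|\ge c_0\min\{d_{\partial\Omega(t)}(x),1\}.
\]
The constant $c_0\in\,]0,1]$ and the modulus $\omega$ depend only on $n,M,r_0,\eta_0,\omega_0$.
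\end{lemm}

\begin{proof}
Fix $t$ and omit it. Put $c_1=r_0\eta_0/2$ and choose $\eta_1\le\eta_0$ with $M\omega_0(2\eta_1)\le c_1$. For $p\in\partial\Omega$ take $v$ from item (3). Let $g_p$ be the maximum of those $h_i$ for which $\partial\Omega_i$ meets $\partial\Omega\cap B(p,\eta_1)$. Then $g_p\le0$ on $\Omega$ and $g_p=0$ on $\partial\Omega\cap B(p,\eta_1)$. In $B(p,\eta_1)$, the function $g_p$ decreases along $v$ at rate at least $c_1$.

Let $\eta_2=\eta_1/(1+2M/c_1)$ and $R=2\eta_2/c_1$. Suppose that $x\in B(p,\eta_2)$ and $g_p(x)\le0$. On the broken line through $x$, $x+Rv$, $p+Rv$ we have $g_p<0$, except possibly at $x$. So this line misses $\partial\Omega$, except possibly at $x$, and it ends in $\Omega$ by (K). Thus $x\in\Omega$, and $\Omega$ coincides with $\{g_p\le0\}$ in $B(p,\eta_2)$.

Let $\eta_3=\eta_2/(2+M/c_1)$. For $x\in B(p,\eta_3)$, the function $g_p$ changes sign on the line $x+\R v$ within distance $M|g_p(x)|/c_1$ of $x$. Hence $|g_p|\ge(c_1/M)d_{\partial\Omega}$ on $B(p,\eta_3)$.

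Take a smooth partition of unity $\{\phi_j\}$ made of lattice translates of one nonnegative function, whose support is a ball of diameter $\eta_3$. If the support of $\phi_j$ contains a point $p\in\partial\Omega$, let $g_j=g_p$. Otherwise let $g_j=-1$ if the support lies in $\Omega$, and $g_j=1$ if it does not. Each $\phi_jg_j$ is a maximum of functions with uniformly bounded, equicontinuous gradients, and the supports have bounded overlap. So $\sum_j\phi_jg_j$ is Lipschitz and semiconvex, with uniform constant and modulus. At any point no two of its terms have opposite signs. A fixed positive multiple of it is the required $h$.
\end{proof}

From now on, under Assumptions \ref{A3}, $h$ denotes this function. After replacing $\alpha$ by $c_0\alpha/4$, Assumptions \ref{A2} hold for $h$, and so does (BV) when it is assumed. Given $\sigma$ and $\ell$ as in \eqref{tube} and $d\ge0$, put
\begin{align*}
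\Omega^d(t)&=\{x\in\Omega(t):d_{\partial\Omega(t)}(x)\ge2M(\sigma+d)/r_0\},\\
\mathcal C(t)&=\Omega^0(t)\cup\{x:d_{\Omega(s)}(x)\le\ell(s-t)\ \ \forall\,s\in[t,t+1]\}.
\end{align*}

\begin{prop}[Existence of Escape Arcs]\label{prop:safe}
Consider Assumptions \ref{A3} and let $0\le\ell<r_0$. There are $r,\delta,\sigma_1>0$, depending only on $n$, $\ell$, and the constants and moduli in the assumptions, such that \eqref{tube} with $\sigma\le\sigma_1$ implies:
\begin{enumerate}[(a)]
\item $\mathcal Q_\Omega\subset\mathcal S_\sigma$.
\item $(t,x)\in\mathcal S_{-c_0d}$ for $x\in\Omega^d(t)$ and $0\le d\le\sigma_1$.
\item $(t,x)\in\mathcal S_0$ for $x\in\mathcal C(t)$. Under {\rm(BV)} these points belong to $\mathcal R_D$ with $D=2M\bar\nu/r$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $\max\{\ell,r_0/2\}<r_2<r_1<r_0$ and put $r=\min\{1,c_0(r_2-\ell)/2\}$. Let $\eta$ be given by Lemma \ref{lem:transfer} with $r'=r_0$ and $\eta'=\eta_0$. Choose $\sigma_1$ and $\delta\le\alpha/(4M)$ so that
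\[
\sigma_1+\ell\delta+(2M+r_0)(4\sigma_1/r_0+\delta)\le\min\{\eta,\alpha\}.
\]
Let $(t,x)\in\mathcal Q_\Omega$ be not free. Then $|H_t(x)|\le\alpha$ by \eqref{tube}, so $F(\xi,x)\subset M\B$ for $\xi\in[t,t+\delta]$. Define
\[
W(\xi)=\{v\in M\B:\langle\nn,v\rangle\le-r_1\ \ \forall\,\nn\in N(s,x,\eta),\ \forall\,s\in[\xi,t+\delta]\}.
\]
These sets are closed and convex. They increase with $\xi$, so $W$ is measurable. Some $v\in F(\xi,x)$ satisfies $\langle\nn,v\rangle\le-r_0$ on $N(\xi,x,\eta_0)$, either by item (3) or because that set is empty. By Lemma \ref{lem:transfer}, $v\in W(\xi)$. Hence $W(\cdot)\cap F(\cdot,x)$ has a measurable selection $v(\cdot)$.

Under (BV) we choose $v(\cdot)$ differently. Put $t_0=t$ and $t_{j+1}=\inf\{s>t_j:\nu(]t_j,s])\ge r\}$. On $[t_j,t_{j+1}[$ let $v(\cdot)$ be a constant vector of $W(t_j)\cap F(t_j,x)$. This function has at most $\bar\nu/r$ jumps in $[t,t+\delta]$, so its variation is at most $D$.

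In both cases $v(\xi)\in W(\xi)\cap(F(\xi,x)+r\B)$. Let $y(s)=x+\int_t^sv$. Fix $s\in[t,t+\delta]$ and write $y(s)=x+(s-t)\bar v$ with $\bar v\in W(s)$. For $0\le R\le4\sigma_1/r_0$, let $q$ be a projection of $x-R\bar v$ onto $\Omega(s)$. By (K),
\[
q+(R+s-t)(\bar v+r_2\B)\subset\Omega(s).
\]
So the signed distance $\Delta$ from $y(s)$ to $\Omega(s)$, taken negative inside, satisfies
\begin{equation}\label{signed}
\Delta\le d_{\Omega(s)}(x-R\bar v)-r_2(R+s-t).
\end{equation}
With $R=0$ this gives $\Delta\le\sigma-(r_2-\ell)(s-t)$, and $\sigma$ can be omitted if $d_{\Omega(s)}(x)\le\ell(s-t)$. If $x\in\Omega^d(t)$, take $R=2(\sigma+d)/r_0$. Then $x-R\bar v\in\Omega(t)$, and \eqref{signed} gives $\Delta\le-d-(r_2-\ell)(s-t)$. Finally, by Lemma \ref{lem:gauge}, the inequality $\Delta\le\sigma'-A$ with $\sigma'\ge0$ and $A\in[0,1]$ implies $h(s,y(s))\le\sigma'-c_0A$. This proves (a)--(c).
\end{proof}

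\begin{prop}\label{prop:source}
Consider the hypotheses of \cite[Theorem 5.1]{Bas}, with the $h_i$ scaled so that $|\nabla h_i|\le1$. Let $\ell$ be the Lipschitz constant of $\Omega(\cdot)$, and $\bar r$ the margin in condition {\rm(3.1)} of \cite{Bas}. Then {\rm(BV)} holds, \eqref{tube} holds with $\sigma=0$, and Assumptions \ref{A3} hold for every $r_0\in\,]0,\bar r[$.
\end{prop}

\begin{proof}
Those hypotheses include \eqref{tube} with $\sigma=0$, items (1)--(3) of Assumptions \ref{A2}, and item (1) of Assumptions \ref{A3}. For $x$ in a fixed neighborhood of $\partial\Omega(t)$ they give $|\bg(t,x,u)|\le M$ and $G(t',x)\subset G(t,x)+(\int_{t'}^t\gamma)\B$ for $t'<t$, where $\theta_\gamma(0+)=0$. For $p\in\partial\Omega(t)$ they give $v(t,p)\in F(t,p)$ with $\langle\nabla h_i(t,p),v(t,p)\rangle\le-\bar r$ whenever $\partial\Omega_i(t)$ meets a ball of fixed radius around $p$.

In particular $|\nabla h_i(t,p)|\ge\bar r/M$ for $i\in I(t,p)$. If $\nn$ is the corresponding unit normal, then $d_{\Omega(t)}(p+R\nn)\ge h_i(t,p+R\nn)\ge\bar rR/(2M)$ for uniformly small $R$. Fix $C>2M\ell/\bar r$. For small $|t-t'|>0$ it follows that $p+C|t-t'|\nn\notin\Omega(t')$, while $d_{\Omega(t')}(p)\le\ell|t-t'|$. Hence
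\[
\partial\Omega(t)\subset\partial\Omega(t')+C|t-t'|\B.
\]
For small $\alpha$, this gives the bound on $\Sigma$ and (BV) with $d\nu=\gamma\,dt$.

It remains to check item (3). Let $r_0<r_1<r'<\bar r$. By equicontinuity of the gradients there is $\eta'>0$ such that $\langle\nn,v(t,p)\rangle\le-r'$ on $N(t,p,\eta')$ for all $t$ and $p$. Let $\eps$ be small and $d_{\partial\Omega(t)}(x)\le\eps$. Pick $t'\in[t-\eps,t]\cap\R^+$ with $\eps k(t')\le\theta_k(\eps)+\eps k(0)$, and $p\in\partial\Omega(t')$ with $|p-x|\le(C+1)\eps$. By Lemma \ref{lem:transfer}, $\langle\nn,v(t',p)\rangle\le-r_1$ on $N(t,p,\eta)\supset N(t,x,\eps)$. Moreover,
\[
d_{F(t,x)}(v(t',p))\le(C+1)\eps k(t')+\theta_\gamma(\eps)\le r_1-r_0
\]
if $\eps$ is small enough, independently of $(t,x)$. So we may take $\eta_0=\eps$.
\end{proof}

\section{Viability and Distance Estimates}\label{s4}

Throughout this section Assumptions \ref{A1} and \ref{A2} hold. Fix $\tau\in\,]0,\delta/2]$ such that, with $\theta=\theta_k(2\tau)$,
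\begin{equation}\label{tau}
6M\theta+3M\omega(6M\tau)<r/4.
\end{equation}
Define
\begin{equation}\label{const}
\begin{gathered}
\Lambda=\frac{26M}{r},\qquad\mu_*=\frac{r\tau}{24\Lambda},\qquad\sigma_0=\frac{r\mu_*}{24M},\qquad K_0=\frac{\log(6\Lambda)}{\tau},\\
\beta=\frac{r}{r+24M},\qquad\Phi_d(\varrho)=\varrho\max\{1,(\varrho+d)^{\beta-1}\}.
\end{gathered}
\end{equation}

We first record a form of the classical relaxation theorem.

\begin{lemm}\label{lem:chat}
For a relaxed process $(x,w)$ on $[t,T]$ and $\eps>0$, there is an ordinary process $(\tilde x,u)$ with $|\tilde X(s)-X(s)|\le\eps(s-t)$ on $[t,T]$.
\end{lemm}

\begin{proof}
Let $\eps'=\eps\exp(-\int_t^Tk)$. Split $]t,T]$ into a locally finite family of intervals $J$ with $2\int_Jc(1+|x|)\le\eps'(\inf J-t)$. By Lyapunov's convexity theorem there is a control $u$ such that $\bg(s,x(s),u(s))-\bg(s,x(s),w(s))$ has zero integral on each $J$. Its integral on $[t,s]$ then has norm at most $\eps'(s-t)$. Gronwall's lemma concludes the proof.
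\end{proof}

The next lemma is the main step. We shift its initial time to $0$ and write
\[
(\Av p)(s)=\frac1s\int_0^sp(\xi)\,d\xi.
\]

\begin{lemm}[Correction by Running Averages]\label{lem:avg}
Suppose that $(0,x_0)$ is not free and has an escape arc $y$ with slack $\sigma\le\alpha/2$. Let $(\hat x,\hat w)$ be a relaxed process on $[0,2\tau]$ starting at $x_0$. Put $\hat p(s)=\bg(s,x_0,\hat w(s))$ and
\[
E(s)=d_{G(s,x_0)}(\Av\hat p(s))+|y'(s)-\Av y'(s)|,
\]
so that $E\le6M$. Let $\psi$ be Lipschitz on $[0,2\tau]$, with $\psi(0)=0$ and $\psi>0$ elsewhere. Set $a(s)=\psi(s)/s$ and assume that
\begin{equation}\label{psi}
0\le\psi'\le a\le1,\qquad(a-\psi')E\le\tfrac r4\psi'\qquad\text{a.e.}
\end{equation}
Then there is an ordinary process starting at $x_0$ such that, on $]0,2\tau]$,
\begin{align}
|X(s)-\hat X(s)|&\le3M\psi(s),\label{dist}\\
h(s,x(s))&\le(1-a(s))\,h(s,\hat x(s))+a(s)\sigma-\tfrac r2\psi(s).\label{gain}
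\end{align}
\end{lemm}

Note that \eqref{psi} always holds for a constant weight $a\in\,]0,1]$.

\begin{proof}
By Lemma \ref{lem:loc}, $G(s,x_0)\subset M\B$ and $|\hat x(s)-x_0|\le Ms$. Choose relaxed controls $w_1,w_2$ such that $p_j(s)=\bg(s,x_0,w_j(s))$ satisfy
\[
|\pi p_1-y'|\le r,\qquad|p_2-\Av\hat p|=d_{G(\cdot,x_0)}(\Av\hat p)\qquad\text{a.e.}
\]
By \eqref{psi},
\[
w=(1-a)\hat w+\psi'w_1+(a-\psi')w_2
\]
is a relaxed control. Let $x$ be its trajectory from $x_0$. For every bounded measurable $p$ we have
\begin{equation}\label{ident}
(\psi\Av p)'=ap-(a-\psi')\Av p=\psi'p+(a-\psi')(p-\Av p).
\end{equation}
Write
\[
X'-\hat X'=[\bg(s,x,w)-\bg(s,\hat x,w)]+[\bg(s,\hat x,w)-\bg(s,\hat x,\hat w)].
\]
Replacing $\hat x$ by $x_0$ in the second bracket changes it by at most $2ak|\hat x-x_0|\le2Mk\psi$, and turns it into $\psi'p_1+(a-\psi')p_2-a\hat p$. By \eqref{ident},
\begin{equation}\label{diff}
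\begin{gathered}
X'-\hat X'=\psi'p_1-(\psi\Av\hat p)'+R,\\
|R|\le(a-\psi')|p_2-\Av\hat p|+k|X-\hat X|+2Mk\psi.
\end{gathered}
\end{equation}
As $\psi$ is nondecreasing, \eqref{psi}, \eqref{tau}, and Gronwall's lemma give
\[
|X-\hat X|\le e^\theta(2M+r/4+2M\theta)\psi\le\tfrac52M\psi.
\]

We now locate $x$ more precisely. By \eqref{ident},
\[
|\psi'\pi p_1-(\psi\Av y')'|\le r\psi'+(a-\psi')|y'-\Av y'|.
\]
Also $\psi\Av y'=a(y-x_0)$. Since $|\pi\hat p(s)-\hat x'(s)|\le k(s)Ms$, we have $|\psi\,\pi\Av\hat p-a(\hat x-x_0)|\le M\theta\psi$. Integrating the first $n$ components of \eqref{diff} and using \eqref{psi}, we obtain
\[
|x-(1-a)\hat x-ay|\le r\psi+\int_0^s(a-\psi')E+6M\theta\psi\le\big(\tfrac54r+6M\theta\big)\psi.
\]
We have $|y(s)-\hat x(s)|\le3Ms$. Hence Assumptions \ref{A1} and \eqref{escape} yield
\[
h(s,x)\le(1-a)h(s,\hat x)+a\sigma-\big(\tfrac34r-6M\theta-3M\omega(6M\tau)\big)\psi.
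\]
By \eqref{tau}, the relaxed process $(x,w)$ satisfies \eqref{dist} and \eqref{gain} with a positive multiple of $\psi$ to spare. The weight $a$ is nonincreasing, so $\psi(s)\ge a(2\tau)s$. Lemma \ref{lem:chat} therefore provides the required ordinary process.
\end{proof}

\begin{theo}[Neighboring Feasible Trajectories]\label{thm:nft}
Consider Assumptions \ref{A1} and \ref{A2}, and suppose that {\rm(S$_{\sigma_0}$)} holds. Let $d\ge0$, $(t_0,x_0)\in\mathcal S_{-d}$, and $\varrho>0$. Let $(\bar x,\bar w)$ be a relaxed process on $[t_0,\infty[$ with $|\bar x(t_0)-x_0|\le\varrho$. If $\varrho<1$, assume also that
\begin{equation}\label{viol}
h(s,\bar x(s))\le\varrho\qquad\forall\,s\ge t_0.
\end{equation}
Then there is a feasible ordinary process on $[t_0,\infty[$, starting at $x_0$, with
\begin{equation}\label{nft}
|X(s)-\bar X(s)|\le3\Lambda\,\Phi_d(\varrho)\,e^{K_0(s-t_0)}\qquad\forall\,s\ge t_0.
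\end{equation}
If {\rm(BV)} holds and $(t_0,x_0)\in\mathcal R_D$, then $\Phi_d(\varrho)$ can be replaced by $e^{4(\bar\nu+D)/r}\varrho$.
\end{theo}

Taking $\varrho=1$ and any reference control shows that a feasible process starts at every point of $\mathcal S_0$.

\begin{proof}
Shift $t_0$ to $0$ and put $t_j=j\tau$. For $j\ge1$ and $\mu\ge\varrho$, say that a feasible ordinary process on $[0,t_{j+1}]$ starting at $x_0$ has property $P_j(\mu)$ if
\[
|X-\bar X|\le\Lambda\mu\ \text{ on }[0,t_{j+1}],\qquad h(s,x(s))\le-\min\{\mu,\mu_*\}\ \text{ on }[t_j,t_{j+1}].
\]
The margin on $[t_j,t_{j+1}]$ will absorb the slack of the next correction.

\smallskip
1) \emph{Some process has property $P_1(\mu_1)$ with $\varrho\le\mu_1\le3\Phi_d(\varrho)$.}

Let $\hat x$ be the trajectory from $x_0$ with control $\bar w$. By Gronwall's lemma, $|\hat X-\bar X|\le2\varrho$ on $[0,2\tau]$. If $(0,x_0)$ is free, Lemmas \ref{lem:loc} and \ref{lem:chat} give $P_1(3\varrho)$. Otherwise we apply Lemma \ref{lem:avg} with slack $-d$. Put $\eps=12\varrho/r$.

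If $\eps>\tau$, take $a\equiv1$. Then $h(s,x(s))\le-rs/2$ and $|X-\bar X|\le6M\eps+2\varrho\le3\Lambda\varrho$. So $P_1(3\varrho)$ holds.

Now let $\eps\le\tau$. Then $\varrho<1$, and \eqref{viol} gives $h(s,\hat x(s))\le3\varrho$. Put $s_0=\min\{\eps+d,\tau\}$, $\kappa=4E/(r+4E)$, and
\[
\psi(s)=\frac{\eps s}{s_0}\ \text{ on }[0,s_0],\qquad\psi(s)=\eps\exp\int_{s_0}^s\frac{\kappa(\xi)}{\xi}\,d\xi\ \text{ on }[s_0,2\tau].
\]
After $s_0$ we have $\psi'=\kappa a$, and $(1-\kappa)E=r\kappa/4$. So \eqref{psi} holds. On $]0,s_0]$ we have $1-a\le d/s_0$, and \eqref{gain} gives
\[
h(s,x(s))\le(3\varrho-\eps)d/s_0\le0.
\]
On $[s_0,2\tau]$ we have $\psi\ge\eps$, so $h(s,x(s))\le3\varrho-r\psi/2\le-r\psi/4$. Put $\mu_1=r\psi(2\tau)/8\ge3\varrho/2$. Since $\psi(\tau)\ge\psi(2\tau)/2$, we get $h(s,x(s))\le-\mu_1$ on $[\tau,2\tau]$. Moreover $|X-\bar X|\le3M\psi(2\tau)+2\varrho\le\Lambda\mu_1$. Thus $P_1(\mu_1)$ holds. As $\kappa\le1-\beta$ and $2\tau\le1$,
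\[
\mu_1\le\tfrac32\varrho\,(2\tau/s_0)^{1-\beta}\le3\Phi_d(\varrho).
\]

Suppose that (BV) holds and $(0,x_0)\in\mathcal R_D$. Run the same construction with $d=0$ and an arc whose derivative has variation at most $D$. Let $\nu'$ be the sum of $\nu$ and the variation measure of $y'$. By convexity of $G(s,x_0)$, for a.e.\ $s$,
\[
E(s)\le\frac1s\int_0^s\nu'(]\xi,s])\,d\xi=\frac1s\int_{]0,s]}\zeta\,d\nu'(\zeta).
\]
Fubini's theorem gives $\int_0^{2\tau}E(s)\,ds/s\le\bar\nu+D$. Since $\kappa\le4E/r$, we obtain $\mu_1\le3e^{4(\bar\nu+D)/r}\varrho$ in all cases.

\smallskip
2) \emph{A process with property $P_j(\mu)$ can be modified after $t_j$ and extended so as to have property $P_{j+1}(\mu')$, with $\mu\le\mu'\le6\Lambda\mu$.}

Extend it to $[t_{j+1},t_{j+2}]$ by the control $\bar w$, and call the result $\hat X$. Then $|\hat X-\bar X|\le2\Lambda\mu$. Since $\sigma_0\le\tau$, condition (S$_{\sigma_0}$) gives $(t_j,\hat x(t_j))\in\mathcal S_{\sigma_0}$. If this point is free, Lemmas \ref{lem:loc} and \ref{lem:chat} give $P_{j+1}(3\Lambda\mu)$. Otherwise we apply Lemma \ref{lem:avg} on $[t_j,t_{j+2}]$, with slack $\sigma_0\le\alpha/2$ and a constant weight $a$.

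If $\mu\le\mu_*$, then $\varrho<1$ and \eqref{viol} is available. Take $a=\mu/(2\mu_*)=12\Lambda\mu/(r\tau)$. Then $a\le1/2$ and $a\sigma_0\le\mu/2$. On $[t_j,t_{j+1}]$, \eqref{gain} gives $h(s,x(s))\le-\mu/2+a\sigma_0\le0$. On $[t_{j+1},t_{j+2}]$ it gives
\[
h(s,x(s))\le(2\Lambda+1)\mu+\mu/2-6\Lambda\mu\le-3\Lambda\mu.
\]
Also $|X-\bar X|\le2\Lambda\mu+6Ma\tau=(2+72M/r)\Lambda\mu\le3\Lambda^2\mu$. So $P_{j+1}(3\Lambda\mu)$ holds.

If $\mu>\mu_*$, take $a=1-r/(24M)$. On $[t_j,t_{j+1}]$ we get $h(s,x(s))\le-(1-a)\mu_*+\sigma_0=0$. Comparison with the escape arc shows that $h(s,\hat x(s))\le\sigma_0+3M(s-t_j)$. Hence, on $[t_{j+1},t_{j+2}]$,
\[
h(s,x(s))\le\sigma_0+\Big(\frac r8-\frac{ar}2\Big)(s-t_j)\le\sigma_0-\frac{r\tau}4\le-\mu_*.
\]
Also $|X-\bar X|\le2\Lambda\mu+6M\tau\le(2+144M/r)\Lambda\mu\le6\Lambda^2\mu$. So $P_{j+1}(6\Lambda\mu)$ holds.

\smallskip
3) Iterate step 2). The $j$-th process is never changed again on $[0,t_j]$, so we obtain a feasible ordinary process on $[0,\infty[$. For $s\in[t_{j-1},t_j]$ it satisfies $|X(s)-\bar X(s)|\le\Lambda(6\Lambda)^{j-1}\mu_1\le\Lambda\mu_1e^{K_0s}$.
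\end{proof}

\section{Lipschitz Continuity and Relaxation}\label{s5}

We can now prove the main result. Recall that the constants in \eqref{const} depend only on $M,r,\delta,\omega$, and $\theta_k$.

\begin{theo}\label{thm:main}
Consider Assumptions \ref{A1} and \ref{A2}, and suppose that {\rm(S$_{\sigma_0}$)} holds. Put $K=\max\{2K_0,\lambda_0\}$.
\begin{enumerate}[(i)]
\item Let $\lambda>K$ and $d\ge0$. For distinct points $(t,x),(t,x')\in\mathcal S_{-d}$,
\[
|V(t,x)-V(t,x')|\le6\Lambda e^{-\lambda t}\Phi_d(|x-x'|).
\]
This is a Lipschitz estimate if $d>0$. If {\rm(BV)} holds, then for $(t,x),(t,x')\in\mathcal R_D$,
\[
|V(t,x)-V(t,x')|\le b_De^{-\lambda t}|x-x'|,\qquad b_D=6\Lambda e^{4(\bar\nu+D)/r}.
\]
\item If $\lambda>\lambda_0$, then $V^\star(t,x(t))\to0$ as $t\to\infty$ along every feasible relaxed trajectory.
\item If $\lambda>\lambda_0$, then $V$ is finite and $V=V^\star$ on $\mathcal S_0$.
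\end{enumerate}
\end{theo}

\begin{proof}
Let $\lambda>\lambda_0$. Any relaxed process from $(t,x_0)$ satisfies $1+|x(s)|\le(1+|x_0|)\exp\int_0^sc$. An integration by parts gives, for $T\ge t$,
\begin{equation}\label{tail}
\int_T^\infty e^{-\lambda s}|\LL(s,x(s),w(s))|\,ds\le(1+|x_0|)\frac{\lambda e^{C_0}}{\lambda-\lambda_0}e^{-(\lambda-\lambda_0)T}.
\end{equation}
If $x(\cdot)$ is feasible, $V^\star(T,x(T))$ is the infimum of a nonempty family of tails to which \eqref{tail} applies. This proves (ii). By \eqref{tail} and Theorem \ref{thm:nft}, $V$ and $V^\star$ are finite on $\mathcal S_0$.

For two processes starting at time $t$, the difference of their costs on $[t,T]$ is
\begin{equation}\label{parts}
e^{-\lambda T}(z-\bar z)(T)+\lambda\int_t^Te^{-\lambda s}(z-\bar z)(s)\,ds.
\end{equation}
Let $(\bar x,\bar w)$ be a feasible relaxed process starting at a point of $\mathcal S_0$. Apply Theorem \ref{thm:nft} at the same point and let $\varrho\to0$. For fixed $T$, \eqref{parts} tends to $0$ because $\Phi_0(\varrho)\to0$. By \eqref{tail}, both tails are small for large $T$, uniformly in $\varrho$. So $V$ does not exceed the cost of $(\bar x,\bar w)$, and (iii) follows.

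Finally let $\lambda>K$ and $(t,x)\in\mathcal S_{-d}$. Insert \eqref{nft} into \eqref{parts}, let $T\to\infty$, and use $\lambda/(\lambda-K_0)\le2$. We obtain
\begin{equation}\label{oneside}
V(t,x)\le\int_t^\infty e^{-\lambda s}\LL(s,\bar x(s),\bar w(s))\,ds+6\Lambda e^{-\lambda t}\Phi_d(\varrho)
\end{equation}
for every relaxed process with $|\bar x(t)-x|\le\varrho$ and $\sup_sh(s,\bar x(s))\le\varrho$. Under (BV) and for $(t,x)\in\mathcal R_D$, the last term can be replaced by $b_De^{-\lambda t}\varrho$. Take $\varrho=|x-x'|$, minimize over the feasible processes from $(t,x')$, and exchange $x$ and $x'$. This proves (i).
\end{proof}

\begin{theo}\label{thm:finite}
Consider Assumptions \ref{A3} and let $0\le\ell<r_0$. There are $\bar\sigma,K,b>0$ and $\beta\in\,]0,1[$, depending only on $n$, $\ell$, and the constants and moduli in the assumptions, such that the following holds whenever \eqref{tube} is satisfied with $\sigma\le\bar\sigma$.
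\begin{enumerate}[(i)]
\item Let $\lambda>K$. For $0<d\le\bar\sigma$, the function $V(t,\cdot)$ is $b\,d^{\beta-1}e^{-\lambda t}$-Lipschitz on $\Omega^d(t)$. Under {\rm(BV)}, it is $be^{-\lambda t}$-Lipschitz on $\mathcal C(t)$, with $b$ depending also on $\bar\nu$.
\item If $\lambda>\lambda_0$, then $V^\star(t,x(t))\to0$ as $t\to\infty$ along every feasible relaxed trajectory.
\item If $\lambda>\lambda_0$, then $V(t,\cdot)$ is finite and equal to $V^\star(t,\cdot)$ on $\mathcal C(t)$.
\end{enumerate}
\end{theo}

\begin{proof}
Take $h$ from Lemma \ref{lem:gauge}, take $r,\delta,\sigma_1$ from Proposition \ref{prop:safe}, and then define $\sigma_0$ by \eqref{const}. Let $\bar\sigma=\min\{\sigma_0,\sigma_1\}$. By Proposition \ref{prop:safe}(a), condition (S$_{\sigma_0}$) holds. The conclusions follow from Theorem \ref{thm:main} and Proposition \ref{prop:safe}(b),(c).
\end{proof}

By Proposition \ref{prop:source}, the conclusions of \cite[Theorem 5.1]{Bas} therefore hold under its hypotheses whenever $\ell<\bar r$. The Lipschitz constant improves to $be^{-\lambda t}$, and the decay and relaxation statements hold for all $\lambda>\lambda_0$.

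For bounded data we also get Lipschitz continuity in time, even though the constraint may jump.

\begin{coro}
Consider the hypotheses of Theorem \ref{thm:main} with {\rm(BV)}, $\lambda>K$, and $|\bg|\le M$ everywhere. For $(t,x),(t',x')\in\mathcal R_D$ with $t\le t'$,
\[
|V(t,x)-V(t',x')|\le(b_D+1)e^{-\lambda t}\big(|x-x'|+M(t'-t)\big).
\]
\end{coro}

\begin{proof}
Let $\varrho=|x-x'|+M(t'-t)$, which we may assume positive. A feasible process from $(t,x)$ is within $\varrho$ of $x'$ at time $t'$, so \eqref{oneside} applies to it at $(t',x')$. Conversely, extend a feasible process from $(t',x')$ backward to time $t$ by any control. On $[t,t']$ it stays within $\varrho$ of a feasible trajectory from $(t,x)$, so \eqref{oneside} applies to it at $(t,x)$. In both cases the cost on $[t,t']$ is at most $Me^{-\lambda t}(t'-t)$ in absolute value.
\end{proof}

\begin{rema}
Theorem \ref{thm:main} also allows oscillations of large amplitude, provided they are fast. Let $|\bg|\le M$, let $h$ be $P$-periodic in time, and suppose that $\bar h=\sup_th(t,\cdot)$ is finite. Assume that, for the fixed constraint $\bar h$, the points with $\bar h(x)\le\sigma$ belong to $\mathcal S_\sigma$ for $\sigma=0$ and $\sigma=\sigma_0$. A trajectory that is feasible for a whole period starts at a point where $\bar h\le MP$. Since $h\le\bar h$, condition (S$_{\sigma_0}$) holds for $h$ as soon as $MP\le\sigma_0$, and $\mathcal S_0$ contains $\R^+\times\bigcap_t\Omega(t)$.
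\end{rema}

\section{Counterexamples}\label{s6}

We first show that the speed restriction cannot be omitted or made nonstrict.

\begin{exam}\label{ex1}
In $\R^2$ let $\ff=u\in\B$, $\LL=u_2$, and $h_1(t,x)=\ell t-x_1$. The hypotheses of \cite[Theorem 5.1]{Bas} hold for every $\ell\ge0$, with $\bar r=1$. If $\ell>1$, there is no feasible trajectory. If $\ell=1$, the only feasible velocity from the origin is $(1,0)$, so $V(0,0)=V^\star(0,0)=0$. From $(\varrho,0)$, with $0<\varrho<1$, use $u=(1-\varrho,-\sqrt{2\varrho-\varrho^2})$ until time $1$ and $(1,0)$ afterwards. This is feasible and gives
\[
V^\star(0,(\varrho,0))\le V(0,(\varrho,0))\le-\lambda^{-1}(1-e^{-\lambda})\sqrt\varrho.
\]
So Lipschitz continuity fails for every $\lambda>0$.
\end{exam}

Even when $\mathcal S_0=\mathcal Q_\Omega$, the set $\mathcal R_D$ cannot be replaced by $\mathcal S_0$ in Theorem \ref{thm:main}(i). The next example adapts the zigzag trajectories of \cite{BBV} to a moving corner.

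\begin{exam}\label{ex2}
Again let $\ff=u\in\B\subset\R^2$, and put $t_j=6^{-j}$ for $j\ge0$. Define arcs $q$ and $\bar x$, starting at $0$ and constant after time $1$, as follows. On $]t_{j+1},t_j[$ let $q'=(0,\frac9{10})$ and $\bar x'=(\frac35,\frac45)$ for even $j$, and exchange the coordinates for odd $j$. Let
\[
h(t,x)=\max_{i=1,2}(q_i(t)-x_i),\qquad\LL(t,x)=\min\{1,|x-\bar x(t)|\}.
\]
The hypotheses of \cite[Theorem 5.1]{Bas} hold. Arcs with $y'=q'+(\frac1{20},\frac1{20})$ show that $\mathcal S_0=\mathcal Q_\Omega$ for $r=1/40$.

The vector $(\bar x-q)(t_j)$ equals $(t_j/2,0)$ for even $j$ and $(0,t_j/2)$ for odd $j$. So $\bar x$ is feasible and $V(t_j,\bar x(t_j))=0$. Let $p=(4/3)^j\bar x'$ on $]t_{j+1},t_j[$. At each $t_j$ with $j\geq 1$, only one coordinate of $p$ jumps. It jumps down, and it is the coordinate in which $\bar x(t_j)$ and $q(t_j)$ agree. Between jumps, $\langle p,x'-\bar x'\rangle\le0$. Hence $\langle p,x-\bar x\rangle$ is nonincreasing, up to time $1$, along every feasible $x$.

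If $j\ge2$ and $x(t_j)=q(t_j)$, it follows that $|x-\bar x|\ge\frac3{10}(4/3)^jt_j$ on $]t_1,1[$. Therefore $V(t_j,q(t_j))\ge\frac14e^{-\lambda}(4/3)^jt_j$, while $|q(t_j)-\bar x(t_j)|=t_j/2$. The Lipschitz constants of $V(t_j,\cdot)$ are unbounded for every $\lambda>0$.
\end{exam}

We turn to semiconvexity and the smallness of the slack. Let $n\ge2$, write $x=(\xi,x_n)$, and let $g:\R^{n-1}\to\R$ be $L_g$-Lipschitz. For $\sigma,T>0$ consider a constraint with a single jump,
\[
h(t,x)=\frac{g(\xi)+\sigma\mathbf 1_{[T,\infty[}(t)-x_n}{1+L_g}.
\]
Let $\ff=u\in U$, where $U$ is a segment with one endpoint $v=\eps e_n$, $\eps>0$. Rays along $v$ are escape arcs, with $r$ depending only on $\eps$ and $L_g$. They show that $\mathcal Q_\Omega\subset\mathcal S_\sigma$, and that all points with $x_n\ge g(\xi)+\sigma$ belong to $\mathcal R_0$. Suppose that $g$ is semiconvex and $\LL(t,x)$ is bounded and Lipschitz. Then, for small $\sigma$ and large $\lambda$, Theorem \ref{thm:main} shows that $V(t,\cdot)$ is Lipschitz on $\{x_n\ge g(\xi)+\sigma\}$. The following is a converse.

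\begin{prop}\label{prop:nec}
If $g$ is not convex, there are $U$, $\sigma$, $T$, and a bounded Lipschitz $\LL(t,x)$ such that, for every $\lambda>0$, $V(0,\cdot)$ is discontinuous at a point with $x_n>g(\xi)+\sigma$. If $g$ is not semiconvex with any modulus, then $\sigma$ can be taken arbitrarily small, while $U$ and the bounds on $\LL$ and its Lipschitz constant stay fixed.
\end{prop}

\begin{proof}
Let $\bar\omega(R)$ be the supremum of
\[
T^{-1}\big(g(\xi)-T\langle\nabla g(\xi),e\rangle-g(\xi-Te)\big)^+
\]
over $0<T\le R$, unit vectors $e$, and points $\xi$ where $g$ is differentiable. The semiconvexity inequality holds for $g$ with $2\bar\omega$ in place of $\omega$. This is immediate when $g$ is differentiable at the intermediate point, and follows in general by translation and continuity.

If $g$ is not convex, then $\bar\omega\not\equiv0$. So there are $\xi,e,T$, a real number $\gamma$, and $\eps>0$ with
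\begin{equation}\label{bump}
\langle\nabla g(\xi),e\rangle<\gamma+\eps,\qquad g(\xi-Te)<g(\xi)-(\gamma+2\eps)T.
\end{equation}
If $g$ is not semiconvex, then $\bar\omega(0+)>3\eps$ for some $\eps>0$. Take $(\xi_j,e_j,T_j)$ with $T_j\to0$ and quotient above $3\eps$. Along a subsequence, $e_j\to e$ and $\langle\nabla g(\xi_j),e_j\rangle\to\gamma$. Since $g$ is Lipschitz, \eqref{bump} then holds with fixed $e,\gamma,\eps$ and arbitrarily small $T$.

Put $v'=(e,\gamma+2\eps)$, $U=[v,v']$, $\sigma=(|\gamma|+2\eps+L_g)T$, and $p=(\xi,g(\xi)+\sigma)$. Let
\[
\bar x(t)=p+(t-T)v'\ \text{ for }t\le T,\qquad\bar x(t)=p+(t-T)v\ \text{ for }t\ge T,
\]
and $\LL(t,x)=\min\{1,|x-\bar x(t)|\}$. By the choice of $\sigma$, $\bar x$ is feasible, so $V(0,\bar x(0))=0$. By \eqref{bump}, $\bar x(0)$ lies at height greater than $\sigma$ above the graph of $g$.

A trajectory from $\bar x(0)-\varrho e_n$, with $\varrho>0$, satisfies $x(T)=p-\varrho e_n-\zeta(e,\gamma+\eps)$ for some $\zeta\in[0,T]$. The height of $x(T)$ above the graph is
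\[
\sigma-\varrho-\zeta\big(\gamma+\eps-\langle\nabla g(\xi),e\rangle\big)+o(\zeta).
\]
This is less than $\sigma$ for $\zeta\le\zeta_0$, where $\zeta_0>0$ does not depend on $\varrho$. So every feasible trajectory from that point has $|x(T)-\bar x(T)|\ge\zeta_0$. Speeds are bounded, hence its cost is at least a positive constant independent of $\varrho$.
\end{proof}

\section*{Conclusions}
For semiconvex constraints, continuity in time can be replaced by an integrated inward pointing condition with a small slack. Feasibility then holds at every point that has an escape arc without slack, and so does the equality $V=V^\star$ for discounts above the growth rate. For large discounts, a uniform Lipschitz estimate holds if the data and the velocities of these arcs have uniformly bounded variation. We have not tried to optimize the thresholds $\sigma_0$ and $K$, and we make no claim about regularity at feasible points outside $\mathcal S_0$.

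\end{document}
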